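# The price of conformal inference and of sample splitting in novelty detection with FDR control

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal inference is the standard route to distribution-free novelty detection with false discovery rate (FDR) control, and averaging e-values over data splits is the standard way to stabilize it. We ask how much power these two choices give up relative to arbitrary distribution-free procedures.

Take any procedure that uses $n$ reference points and controls the FDR at level $\alpha$ for i.i.d. inliers. Suppose it has power $\beta\ge\alpha$ on i.i.d. test points with outlier probability $1-\pi_0\ge 1/(n+1)$. We turn it into a randomized conformal procedure with the same data and level and with power at least $\frac56\pi_0(\beta-\alpha)^2/e$. For small $\alpha$ and rare outliers, no guarantee can exceed $\beta^2/e$. Our guarantee also holds for arbitrary outliers if the procedure treats test points symmetrically and is valid under exchangeability.

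Sample splitting has no such property. For small $\alpha$, there are problems where full conformal inference has power $1-3\alpha$, yet every average of split-conformal e-values with data-independent weights needs a level of order $1/\log(1/\alpha)$ to reach constant power. A suitably tuned single split attains this order.

## 1 Introduction

### 1.1 Background and motivation

In novelty detection, one holds a reference sample of inliers and must decide which points of a test sample come from a different distribution. Conformal inference turns the scores of any machine learning model into a list of discoveries with finite-sample FDR control (Bates et al., 2023; Marandon et al., 2024). Its usual form trains the model on one part of the reference sample and calibrates on the rest. Bashari et al. (2023) reduce the resulting randomness by averaging e-values over many splits.

Their work raises two questions about the limits of this approach. First, conformal evidence is bounded by the size of the reference sample, while FDR control only requires e-values to be valid *on average* over the test inliers. They point to this relaxation as a source of power. How much can it deliver? Could a non-conformal procedure be far more powerful than every conformal one?

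Second, after many splits each reference point has served for both training and calibration. Does derandomization therefore recover what splitting loses?

Comparing particular algorithms cannot settle either question, because a better model might reverse the comparison. We need statements that cover all procedures and all models.

### 1.2 Main contributions

We first show that conformal inference is nearly universal for FDR control. The results assume an outlier fraction of at least $1/(n+1)$ and one of the two settings in the abstract. Average validity is worth at most a factor $e/\pi_0$ in the size of the e-values, and the constant $e$ is optimal (Theorem 3.1). Power $\beta$ converts into conformal power at least $\frac56\pi_0(\beta-\alpha)^2/e$ at the same level (Theorem 3.3). In the i.i.d. setting this is sharp up to the factor $5/6$, so the square is unavoidable (Theorem 4.1).

The factor $e$ can be exploited with any model. We extend `AdaDetect` so that it keeps all its discoveries and can also report lists about 2 to $e$ times shorter than its usual minimum. The cost in FDR is negligible when the test sample is much larger than the calibration sample (Theorem 3.4).

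The second question has a negative answer. In the worst case, splitting forces the level up from $\alpha$ to order $1/\log(1/\alpha)$, or requires almost twice the reference data. No choice of models, split sizes, number of splits or data-independent weights avoids this (Theorem 4.2). Theorem 3.5 gives a matching upper bound on the level.

### 1.3 Related work

For a single test point, conformal inference is exactly universal under exchangeability (Vovk et al., 2005). Under the i.i.d. assumption it is approximately universal (Nouretdinov et al., 2003). The closest work to ours is Vovk (2025), who compares i.i.d.-valid and conformal e-predictors for one test point and obtains the optimal constant $e$. Normalizing by a permutation average and perturbing about one observation are ideas from that work.

Multiple testing differs in three ways. Validity holds only on average, the other test points contain outliers, and dropping one discovery weakens the case for the rest. In particular, we find that the factor $e$ appears even under exchangeability.

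Average validity was used by Ren and Barber (2024) for knockoffs. Every FDR-controlling procedure gives rise to e-values with this property (Ignatiadis et al., 2024). Sun and Wang (2026) describe complete classes of procedures for given e-values, whereas we ask which e-values the data can supply.

Full conformal novelty detection is developed by Lee et al. (2025); see also Liang et al. (2024). Mary and Roquain (2022) study how many reference points are needed to mimic the oracle Benjamini–Hochberg (BH) procedure for a fixed score. Gao and Roquain (2026) and Ramdas (2026a) improve conformal BH by estimating the null proportion and by e-closure, respectively. To our knowledge, no earlier result compares conformal or split-conformal procedures with all distribution-free FDR procedures on the same data.

## 2 Relevant technical background

### 2.1 Notation and problem setup

The data are reference points $X_1,\dots,X_n$ and test points $Y_1,\dots,Y_m$. The test indices are divided into inliers $H_0$ and outliers $H_1$, of sizes $m_0$ and $m_1$. A possibly randomized procedure returns a set $R\subseteq[m]$. With the convention $0/0=0$, define
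$$
\mathrm{FDP}=\frac{|R\cap H_0|}{|R|},\qquad \mathrm{FDR}=\mathbb E[\mathrm{FDP}],\qquad \mathrm{Power}=\frac{\mathbb E|R\cap H_1|}{\mathbb E\, m_1}.
$$

**Assumption E.** The reference points and the test inliers are exchangeable given the outliers.

**Assumption I.** The reference points and the test inliers are i.i.d. and independent of the outliers.

A procedure is *E-valid* at level $\alpha$ if $\mathrm{FDR}\le\alpha$ for every $H_0$ and every distribution satisfying Assumption E. We define *I-valid* in the same way; it is the weaker requirement. A procedure or family of e-values is *symmetric* if permuting the test points permutes its output accordingly.

In a *two-group distribution*, each test point is independently an outlier with probability $\pi_1=1-\pi_0$. Given these labels, all points are independent, with law $P_0$ for inliers and $P_1$ for outliers. When $H_0$ is fixed, we write $\pi_0=m_0/m$ and $\pi_1=m_1/m$ instead. The letter $e$ always denotes Euler's number.

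### 2.2 Review of FDR control with conformal e-values

Nonnegative statistics $E_1,\dots,E_m$ are *valid on average* under an assumption if
$$
\sum_{j\in H_0}\mathbb E[E_j]\le m \tag{1}
$$
whenever that assumption holds. The eBH filter (Wang and Ramdas, 2022) returns the largest set $R$ such that $E_j\ge m/(\alpha|R|)$ for all $j\in R$. Under (1), its FDR is at most $\alpha$. Conversely, a procedure is valid at level $\alpha$ exactly when its *canonical e-values*
$$
E_j=\frac m\alpha\,\mathbb E\left[\frac{\mathbb 1\{j\in R\}}{|R|}\,\Big|\,\text{data}\right] \tag{2}
$$
satisfy (1).

Let $\Pi_j f$ be the average of a statistic $f$ over all permutations of $(X_1,\dots,X_n,Y_j)$, with the other test points held fixed. We call $E_j$ a *conformal e-value* if $\Pi_jE_j\le1$ for all data. The standard example gives nonnegative scores to these $n+1$ points symmetrically and divides the score of $Y_j$ by the mean score.

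A procedure is *conformal at level $\alpha$* if its canonical e-values are conformal. The following elementary fact shows how large this class is.

**Proposition 2.1.** *A procedure is conformal at level $\alpha$ if and only if $\mathrm{FDR}\le\alpha m_0/m$ whenever Assumption E holds.*

The class thus contains conformal BH, `AdaDetect`, and eBH with full conformal e-values. It also contains the method of Bashari et al. (2023) with fixed weights, since their proof bounds the sum in (1) by $m_0$. That method therefore leaves the freedom in (1) unused.

A conformal e-value that ignores the order of the reference points is at most $n+1$. Hence a deterministic conformal procedure that ignores this order reports either nothing or at least $m/(\alpha(n+1))$ points.

### 2.3 Review of sample splitting and derandomization

A split reserves $c$ reference points for calibration, chosen independently of the data. Scores may depend on the other $n-c$ reference points, on the unordered *pool* of calibration and test points, and on independent noise. The conformal p-value is
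$$
p_j=\frac{1+\#\{\text{calibration scores}\ge\text{score of }Y_j\}}{c+1}.
$$
`AdaDetect` (Marandon et al., 2024) applies BH to these p-values.

Now take $K$ splits with arbitrary sizes and models, and data-independent weights $w_k\ge0$ summing to one. A *split procedure at level $\alpha$* is an I-valid procedure whose canonical e-values satisfy
$$
E_j\le \mathbb E\Big[\sum_{k=1}^K w_k/p_j^{(k)}\,\Big|\,\text{data}\Big]. \tag{3}
$$
This includes `AdaDetect`. It also includes eBH applied to averages of any of the e-values considered by Bashari et al. (2023): martingale e-values, soft-rank e-values and valid p-to-e calibrators. Each of these is at most $1/p_j$.

## 3 Method

All theorems are proved in the Supplementary Material.

### 3.1 Conformalizing arbitrary e-values

Given any finite nonnegative statistics $E_j$, define
$$
Z_j=\Pi_jE_j,\qquad \tilde E_j=E_j/Z_j. \tag{4}
$$
Then $\tilde E_j$ is conformal. The question is how much evidence the normalization removes from the outliers.

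When $Y_j$ is an outlier, $Z_j$ evaluates $E_j$ on reference samples that contain an outlier. These lie outside the true model. However, they are typical under another model in which some outliers count as inliers, and a distribution-free method must be valid there too.

**Theorem 3.1.** *Let $1/(n+1)\le\pi_1<1$, and suppose one of the following holds.*

*(a) The $E_j$ are valid on average under Assumption I, and the data follow a two-group distribution.*

*(b) The $E_j$ are symmetric and valid on average under Assumption E, and the data satisfy Assumption E with a fixed $H_0$.*

*Then*
$$
\mathbb E\sum_{j\in H_1}Z_j\le\frac e{\pi_0}\,\mathbb E\,m_1. \tag{5}
$$
*In neither case can $e$ be replaced by a smaller universal constant.*

**Remark 3.2.** By Jensen's inequality, normalization costs an average outlier at most $1+\log(1/\pi_0)$ in expected log-evidence. In case (a), the 1 can also be replaced by $\log\{1+\chi^2(P_1\|P_0)/(n+1)\}$. So in this sense the factor $e$ matters only for outliers that the reference sample is too small to resolve.

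### 3.2 Conformalizing arbitrary procedures

Let $\Phi$ be a procedure with output $R$, canonical e-values (2) and normalizers (4). We define two conformal versions of $\Phi$. Neither needs any knowledge of the distribution.

**At the same level.** Put
$$
q_j=\frac{\alpha E_j}{m\max\{Z_j,1\}},
$$
so that $\sum_jq_j\le1$. Draw an index $l$ with probability $q_l$, and reject nothing with the remaining probability. If $l$ is drawn, choose $\theta$ uniformly on $(0,q_l)$ and reject $\{j:q_j\ge\theta\}$. Call this procedure $\Psi$.

We do not claim the rounding step as new. Xu and Ramdas (2023) randomize eBH, and Ramdas (2026b) builds reports from averages of the normalized indicators in (2).

**Without added randomness.** Run $\Phi$ once. Apply eBH at level $C\alpha$ to the values $m\mathbb 1\{j\in R\}/(\alpha|R|Z_j)$. Call this procedure $\Psi_C$. It is deterministic if $\Phi$ is.

**Theorem 3.3.** *The procedures $\Psi$ and $\Psi_C$ are conformal at levels $\alpha$ and $C\alpha$. Let $1/(n+1)\le\pi_1<1$, and suppose one of the following holds.*

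*(a) $\Phi$ is I-valid at level $\alpha$, and the data follow a two-group distribution.*

*(b) $\Phi$ is symmetric and E-valid at level $\alpha$, and the data satisfy Assumption E with a fixed $H_0$.*

*If $\Phi$ has power $\beta\ge\alpha$, then*
$$
\mathrm{Power}(\Psi)\ge\frac56\cdot\frac{\pi_0(\beta-\alpha)^2}{e},\qquad
\mathrm{Power}(\Psi_C)\ge\beta-\alpha-\frac{2e}{\pi_0C}.
$$

The procedure $\Phi$ may train any model on all the data and need not be stable in any sense.

### 3.3 Reporting lists below the conformal minimum

Consider one split with distinct scores. Put $k_*=m/(\alpha(c+1))$ and assume $k_*\le m$. `AdaDetect` never reports a nonempty list of fewer than $k_*$ points, however clear the outliers are. We extend it as follows.

1. If `AdaDetect` makes discoveries, report them.
2. Otherwise, let $N$ be the number of calibration scores above the $\lceil k_*\rceil$-th largest test score. Necessarily $N\ge1$. Put
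$$k=\big\lceil k_*\,(N/(N+1))^N\big\rceil .$$
3. If the $k$ largest scores in the pool all belong to test points, report those points. Otherwise report nothing.

**Theorem 3.4.** *Under Assumption E, this procedure has $\mathrm{FDR}\le\alpha(m_0+c+1)/m$.*

The factor $(N/(N+1))^N$ equals $1/2$ at $N=1$ and decreases to $1/e$. The added term $\alpha(c+1)/m$ equals $1/k_*$. It is small relative to $\alpha$ when $m\gg c$, which is when the minimum $k_*$ is most restrictive. For exact control, run the procedure at level $\alpha m/(m+c+1)$.

### 3.4 Imitating arbitrary procedures with `AdaDetect`

A model trained on a split cannot run $\Phi$, because $c$ reference points are hidden in the pool. It can, however, guess which points they are.

Fix a target $k\ge1$. The model moves a uniformly random $c$-subset of the pool into the reference sample and runs $\Phi$, with the reference points in random order. It repeats this until the output $A$ has at least $k$ points, and sets $A=\emptyset$ if that event has probability zero. Its score is the indicator of $A$.

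**Theorem 3.5.** *Let $\Phi$ be symmetric and E-valid at level $\alpha$, with output $R$, and let $1\le c\le n$. Let $R'$ be the output of `AdaDetect` with this model at level $\alpha'=m/((c+1)k)$. Under Assumption E with $m_0\ge1$, and with $x=cm_1/m_0$,*
$$
\mathbb P(|R'|\ge k)\ge\mathbb P(|R|\ge k)-2\alpha(1+x)e^x .
$$

Suppose $c=\lfloor m_0\log(1/\alpha)/(2m_1)\rfloor$ lies in $[1,n]$. With this choice, which depends on the outlier fraction, the loss in probability is at most $(2+\log(1/\alpha))\sqrt\alpha$, and
$$
\alpha'\le\frac{2m_1}{\pi_0k\log(1/\alpha)}.
$$
So $\alpha'=O(1/\log(1/\alpha))$ when $k$ is a fixed fraction of $m_1$ and $\pi_0$ is bounded away from zero.

## 4 Worst-case examples

### 4.1 The effect of requiring conformal validity

The square in Theorem 3.3 is not an artifact of the proof.

**Theorem 4.1.** *Let $\beta,\varepsilon\in(0,1)$. There are $n$, $m$, a level $\alpha\le\varepsilon$, and a finite family of two-group distributions with a common $\pi_1\in[1/(n+1),\varepsilon]$ and $m\pi_1\ge1/\varepsilon$, such that:*

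*(i) some deterministic I-valid procedure at level $\alpha$ has power at least $\beta-\varepsilon$ on every member;*

*(ii) for each $C>0$, every conformal procedure at level $C\alpha$ has power at most $C(\beta^2/e+\varepsilon)$ on some member.*

Taking $C=1$ shows that the first bound of Theorem 3.3(a) is sharp up to the factor $5/6$. For $C>e/2$, taking $\beta=e/(2C)$ gives a power deficit approaching $e/(4C)$. So the order $1/C$ in the second bound is also optimal.

In the construction, the outliers can be located only on an event that has probability at most about $\beta$ under every i.i.d. law. An I-valid procedure can spend its whole error budget on that event. A conformal procedure cannot, because it is also valid given the unordered data.

### 4.2 The effect of sample splitting

Given $\alpha$, put
$$
M=\lceil e^{1/\alpha}\rceil,\qquad n_\alpha=\lceil M(\log M+2\log(1/\alpha))\rceil .
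$$
Divide $[0,M)$ into $M$ unit cells. For an unknown cell $\theta$, let $P_1$ be uniform on that cell, let $P_0$ be uniform on the others, and let $\pi_1=1/M$. The outliers thus form one rare category that never occurs in the reference sample.

**Theorem 4.2.** *For all sufficiently small $\alpha$, and all $m$ sufficiently large in terms of $\alpha$, the following hold.*

*(i) With $n=n_\alpha$, a deterministic symmetric conformal procedure at level $\alpha$ has power at least $1-3\alpha$ for every $\theta$.*

*(ii) With $n=(1+x)n_\alpha$ and $0\le x\le1$, every split procedure at any level $\alpha'$ has, for some $\theta$,*
$$
\mathrm{Power}\le\alpha'\big(x/\alpha+6\log(1/\alpha)\big).
$$

With the same data and level, every split procedure has worst-case power at most $6\alpha\log(1/\alpha)$, while full conformal inference has power near one. Constant power requires a level of order $1/\log(1/\alpha)$, which matches Theorem 3.5. Power near one at level $\alpha$ requires $(2-o(1))n_\alpha$ reference points.

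The reason is that each split faces a conflict. Reserving $c$ points multiplies the number of inlier cells that look empty by about $e^{c/M}$, while the available evidence grows only linearly in $c$. Averaging cannot help, because it leaves the expected evidence unchanged.

## 5 Discussion

In the settings of Theorem 3.3, any distribution-free procedure with substantial power has a conformal counterpart with substantial power, on the same data and at the same level. Leaving the conformal class can gain a constant factor, and Theorem 3.4 shows how to obtain some of it. Splitting can cost much more, and averaging over splits does not repair the loss. This gives a model-independent reason to develop full conformal methods.

These results have several limitations. The factor $5/6$ between Theorems 3.3 and 4.1 remains open. Our conformal class excludes estimation of the null proportion, which accounts for the factor $\pi_0$. The examples of Section 4 use small $\alpha$ and do not describe typical data. Theorem 4.2 does not cover data-driven weights or other aggregation rules that violate (3). Finally, the reductions in Sections 3.2 and 3.4 rerun the original procedure many times, so their main use is theoretical.

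---

# Supplementary Material

## S1 Preliminaries

**Two power inequalities.** Write $t=|R\cap H_1|$ and $\rho=t/|R|$. Then $t=\rho t+t\,\mathrm{FDP}$. For a valid procedure at level $\alpha$, conditioning on $H_0$ gives $\mathbb E[m_1\mathrm{FDP}]\le\alpha\mathbb E m_1$. Hence
$$
\mathbb E[\rho t]\ge(\mathrm{Power}-\alpha)\,\mathbb Em_1. \tag{S1}
$$
Since $\rho t\le\rho m_1$, definition (2) then gives
$$
\mathrm{Power}\le\alpha+\frac{\alpha}{\mathbb Em_1}\,\mathbb E\Big[\frac{m_1}m\sum_{j\in H_1}E_j\Big]. \tag{S2}
$$

**Reference order.** Shuffling the reference points before running a procedure preserves validity, conformality and power. Averaging $E_j$ over reference orders preserves (1) and $Z_j$.

**Finite populations.** Under Assumption E, condition on the outliers and on the unordered inliers, treating equal values as distinct items. We obtain a set $H$ of $h=n+m_0$ inliers and a set $O$ of $m_1$ outliers. The reference sample $D$ is a uniform $n$-subset of $H$.

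For $J\subseteq O$, the *$J$-model* permutes the items of $H\cup J$ uniformly among their positions and counts them all as inliers. It satisfies Assumption E, and its reference sample is a uniform $n$-subset of $H\cup J$. We will use
$$
\binom{h+v}n\Big/\binom hn=\prod_{i=1}^v\Big(1+\frac n{m_0+i}\Big)\le\Big(1+\frac n{m_0}\Big)^v. \tag{S3}
$$
We will also use, for integers $N\ge1$,
$$
\max_{0\le u\le1}u(1-u)^N=\frac1{N+1}\Big(\frac N{N+1}\Big)^N\le\frac1{eN}. \tag{S4}
$$

## S2 Mathematical proofs

### Proof of Proposition 2.1

By (2), $\mathrm{FDR}=(\alpha/m)\sum_{j\in H_0}\mathbb EE_j$. For $j\in H_0$, exchangeability gives $\mathbb EE_j=\mathbb E\,\Pi_jE_j$. This proves that conformal procedures satisfy the bound.

Conversely, fix a data set and an index $j$. Permute $(X_1,\dots,X_n,Y_j)$ uniformly and take $H_0=\{j\}$. Assumption E holds, and the bound $\mathrm{FDR}\le\alpha/m$ reads $\Pi_jE_j\le1$. ∎

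### Proof of Theorem 3.1

*Case (a).* Put $\epsilon=1/(n+1)$. Consider a second two-group distribution with the same outlier law $P_1$ and with
$$
P_0'=(1-\epsilon)P_0+\epsilon P_1,\qquad \pi_0'=\pi_0/(1-\epsilon).
$$
We have $\pi_0'\le1$ because $\pi_1\ge\epsilon$. Under both distributions, the test points are i.i.d. from $\pi_0P_0+\pi_1P_1$.

Write $\mathbb E'$ for expectation under the second distribution. Given $j\in H_0$, the points $X_1,\dots,X_n,Y_j$ are i.i.d. from $P_0'$. With probability $(n+1)\epsilon(1-\epsilon)^n=(1-\epsilon)^n$, exactly one of them comes from the component $P_1$. Since $Z_j$ is nonnegative and invariant under permutations of these points,
$$
\mathbb E'[E_j\mid j\in H_0]=\mathbb E'[Z_j\mid j\in H_0]\ge(1-\epsilon)^n\,\mathbb E[Z_j\mid j\in H_1].
$$
Apply (1) given the labels and average over them. This gives
$$
m\ge\pi_0'\sum_j\mathbb E'[E_j\mid j\in H_0]\ge\pi_0(1-\epsilon)^{n-1}\sum_j\mathbb E[Z_j\mid j\in H_1].
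$$
Since $(1-\epsilon)^{n-1}\ge1/e$, multiplying by $\pi_1$ yields (5).

*Case (b).* Average over reference orders and pass to the finite population. By symmetry, the e-value of an item $y\notin D$ depends only on $y$ and $D$. Denote it by $E(y\mid D)$. For an $(n+1)$-set $B$, put
$$
z(B)=\frac1{n+1}\sum_{y\in B}E(y\mid B\setminus\{y\}).
$$
The normalizer of an outlier $y$ is $z(D\cup\{y\})$.

Let $v=\lceil m_0/n\rceil$. The condition $\pi_1\ge1/(n+1)$ gives $v\le m_1$. For $J\subseteq O$ of size $v$, apply (1) in the $J$-model and keep only the sets $B$ that meet $J$ exactly once:
$$
m\ge\frac{n+1}{\binom{h+v}n}\sum_{B\subseteq H\cup J}z(B)
\ge\frac{(n+1)\binom hn}{\binom{h+v}n}\sum_{y\in J}\mathbb E\,z(D\cup\{y\}).
$$
In the last expression, $D$ is uniform in $H$. Average over $J$ and use (S3). With $a=n/m_0$, we get
$$
\frac1{m_1}\sum_{y\in O}\mathbb E\,z(D\cup\{y\})\le\frac1{\pi_0}\cdot\frac{(1+a)^v}{av}.
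$$
We have $1/v\le a<1/(v-1)$, where $1/0=\infty$. The function $(1+a)^v/a$ decreases on this interval. The last fraction is therefore at most $(1+1/v)^v<e$, which proves (5).

*Optimality of $e$.* Fix a region $A$ and put
$$
E_j=\frac{enm}{n+m}\,\mathbb 1\{Y_j\in A,\ \text{no reference point lies in }A\}.
$$
Suppose $v$ items of $H$ lie in $A$. They all avoid the reference sample with probability at most $(1-v/h)^n$. By (S4), $v(1-v/h)^n\le(n+m)/(en)$, so (1) holds under Assumption E.

Now let the outliers lie in $A$ and the inliers outside it. Every outlier has $Z_j=enm/((n+1)(n+m))$. Let $n\to\infty$, $m/n\to\infty$ and $\pi_1\to0$, keeping $\pi_1\ge1/(n+1)$. Then $\pi_0Z_j\to e$. ∎

### Proof of Remark 3.2

Assume $\chi^2(P_1\|P_0)<\infty$. Let $L$ be the mean of $dP_1/dP_0$ over $X_1,\dots,X_n,Y_j$. By permutation invariance and Cauchy–Schwarz,
$$
\mathbb E[\sqrt{Z_j}\mid j\in H_1]^2=\mathbb E[L\sqrt{Z_j}\mid j\in H_0]^2\le\Big(1+\frac{\chi^2(P_1\|P_0)}{n+1}\Big)\mathbb E[E_j\mid j\in H_0].
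$$
By (1), the last expectation has average at most $1/\pi_0$ over $j$. Jensen's inequality gives the claim. ∎

### Proof of Theorem 3.3

*Conformality.* Let $R_\theta=\{j:q_j\ge\theta\}$. The threshold used by $\Psi$ has sub-probability density $|R_\theta|$ on $(0,1)$. Given the data, the output $R^\Psi$ therefore satisfies
$$
\mathbb E\frac{\mathbb 1\{j\in R^\Psi\}}{|R^\Psi|}=q_j,\qquad
\mathbb P(j\in R^\Psi)=\int_0^{q_j}|R_\theta|\,d\theta=\sum_l\min\{q_j,q_l\}.
$$
So the canonical e-values of $\Psi$ are $E_j/\max\{Z_j,1\}$, which are conformal. By the defining inequality of eBH, the canonical e-values of $\Psi_C$ at level $C\alpha$ are at most $E_j/Z_j$. These are conformal too.

*Power of $\Psi$.* Given the data and labels, the expected number of true discoveries is
$$
F(q)=\sum_{j\in H_1}\sum_l\min\{q_j,q_l\}.
$$
For a realization $R$ of $\Phi$, put $q_j^R=\mathbb 1\{j\in R\}/(|R|\max\{Z_j,1\})$. Then $q$ is the conditional mean of $q^R$. Since $F$ is concave, $\mathbb EF(q)\ge\mathbb EF(q^R)$.

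Suppose $t\ge1$. Order the normalizers of the true discoveries as $Z_{(1)}\le\dots\le Z_{(t)}$, and put $a_i=(2i-1)/t$. Exactly $2i-1$ ordered pairs in $[t]^2$ have maximum $i$. Keeping only pairs of true discoveries in $F$ gives
$$
F(q^R)\ge\rho\sum_{i=1}^t\frac{a_i}{\max\{Z_{(i)},1\}}.
$$
Fix $0\le\lambda\le1/\sqrt2$. For all $a,z\ge0$,
$$
\frac a{\max\{z,1\}}+\lambda^2z\ge\psi(a):=\min\{a,2\lambda\sqrt a\}.
$$
This is immediate for $z\le1$, and it is the AM–GM inequality for $z\ge1$. Since $\psi$ is concave, its midpoint sums dominate its integral:
$$
\frac1t\sum_{i=1}^t\psi(a_i)\ge\int_0^1\psi(2u)\,du=\frac{4\sqrt2}3\lambda-\frac43\lambda^4 .
$$
Combining these bounds with $\rho\le1$, we obtain
$$
F(q^R)\ge\rho t\Big(\frac{4\sqrt2}3\lambda-\frac43\lambda^4\Big)-\lambda^2\sum_{j\in H_1}Z_j.
$$
This also holds when $t=0$.

Put $b=\beta-\alpha$, $\kappa=e/\pi_0$ and $\lambda=2\sqrt2\,b/(3\kappa)$. Take expectations and use (S1) and (5). Since $b/\kappa\le1/e$,
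$$
\mathrm{Power}(\Psi)\ge\frac{b^2}\kappa\Big(\frac89-\frac{256}{243}\frac{b^3}{\kappa^3}\Big)\ge\frac{b^2}\kappa\Big(\frac89-\frac{256}{243e^3}\Big)\ge\frac56\cdot\frac{b^2}\kappa.
$$

*Power of $\Psi_C$.* Let $i_*$ be the largest $i\le t$ with $Z_{(i)}\le Ci/|R|$, or zero if there is none. The first $i_*$ true discoveries have e-values at least $m/(C\alpha i_*)$, so eBH rejects them. For the remaining ones,
$$
\sum_{i>i_*}Z_{(i)}\ge\frac C{|R|}\sum_{i=i_*+1}^ti\ge\frac C2\,\rho\,(t-i_*).
$$
Hence $i_*\ge\rho i_*\ge\rho t-(2/C)\sum_{j\in H_1}Z_j$. Now apply (S1) and (5). ∎

### Proof of Theorem 3.4

Condition on the training sample, the scored pool and the identity of the outliers. The calibration set is then a uniform $c$-subset of the pooled inliers. Remove pool points in increasing order of score, revealing whether each is a calibration point. Among the remaining points, let $s$, $V$ and $N$ count test points, test inliers and calibration points.

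The ratio $V/(1+N)$ is a supermartingale starting at $m_0/(c+1)$, as in Weinstein et al. (2017). Indeed, removing an outlier does not change it. When $N\ge1$, removing an inlier gives conditional mean
$$
\frac V{V+N}\cdot\frac{V-1}{N+1}+\frac N{V+N}\cdot\frac VN=\frac V{N+1}.
$$
When $N=0$, the ratio cannot increase.

Stop the first time that $s\ge k_*(1+N)$ or $s<\lceil k_*\rceil$. In the first case, BH reports the $s$ remaining test points, and $\mathrm{FDP}\le V/(k_*(1+N))$.

In the second case, BH reports nothing and $N$ is the count in step 2. The $N$ calibration points are uniformly placed among the $V+N$ remaining inliers. Let $v$ be the number of inliers among the top $k$ pool points. By (S4) and the choice of $k$, the conditional mean of the FDP is at most
$$
\frac vk\Big(1-\frac v{V+N}\Big)^N\le\frac{V+N}{k(N+1)}\Big(\frac N{N+1}\Big)^N\le\frac1{k_*}\Big(\frac V{N+1}+1\Big).
$$
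Optional stopping gives $\mathrm{FDR}\le(m_0/(c+1)+1)/k_*$, which is the claimed bound. ∎

### Proof of Theorem 3.5

Pass to the finite population, and assume that $\Phi$ ignores the reference order. Let $T$ be the training set and $Q$ the calibration set. Consider one guess $Q'$, with resulting output $A'$. Let $\nu=\binom{m_0+c}c/\binom{m+c}c$ be the probability that $Q'$ contains no outlier.

Given $T$, the set $Q$ is uniform among the guesses without outliers. Therefore
$$
w:=\nu^{-1}\mathbb P(|A'|\ge k\mid T)\ge\mathbb P(|R|\ge k\mid T).
$$

For a fixed subset $A$ of the pool, let $f(A)=|A\cap H|/|A|$ and $\ell(A)=\mathbb P(A\cap Q\ne\emptyset\mid T)$. Then
$$
\ell(A)\le\min\{1,\,c|A\cap H|/m_0\}\le2(1+x)f(A).
$$
For the last step, either $f(A)\ge1/2$, or $|A|\le2m_1$ and so $|A\cap H|\le2m_1f(A)$.

Put $u=\nu^{-1}\mathbb E[\ell(A')\mathbb 1\{|A'|\ge k\}\mid T]$, so that $u\le w$. Given $T$, the model's output $A$ is independent of $Q$. If $w>0$, then
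$$
\mathbb P(|A|\ge k,\ A\cap Q=\emptyset\mid T)=\frac{w-u}w\ge\min\{w,1\}-u.
$$
The resulting lower bound is trivial if $w=0$. On this event, each point of $A$ has p-value $1/(c+1)\le\alpha'|A|/m$, so $R'\supseteq A$. It remains to show that $\mathbb Ef(A')\le\nu\alpha e^x$.

Let $D'$ be an $n$-set containing $r$ outliers. The probability that $T\cup Q'=D'$ is proportional to $\binom{n-r}{n-c}$, and it equals $\nu/\binom hn$ when $r=0$. It is therefore at most $\nu(c/n)^r/\binom hn$.

Let $J$ contain each outlier independently with probability $c/n$. Then $(c/n)^r=\mathbb P(D'\subseteq H\cup J)$. Write $\bar f(D')$ for the mean of $f$ over the output of $\Phi$ with reference $D'$. Every item of $H$ is an inlier in the $J$-model, so E-validity gives
$$
\sum_{D'\subseteq H\cup J}\bar f(D')\le\alpha\binom{h+|J|}n.
$$
Taking expectations over $J$ and using (S3),
$$
\frac{\mathbb Ef(A')}\nu\le\alpha\,\mathbb E\Big(1+\frac n{m_0}\Big)^{|J|}=\alpha\Big(1+\frac c{m_0}\Big)^{m_1}\le\alpha e^x. \qquad\blacksquare
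$$

### Proof of Theorem 4.1

For now fix $\pi_1$, $m$ and an integer $k\ge1$. Limits are taken as $M\to\infty$. Put
$$
N=\lceil M(\log M-\log\log(1/\beta))\rceil,\qquad n=2N+\lceil M^{2/3}\rceil,\qquad L=n^3 .
$$
Let $\beta_M$ be the probability that $N$ uniform draws from $[M]$ cover $[M]$. The classical coupon collector limit states that $M(\log M+y+o(1))$ draws cover $[M]$ with probability tending to $\exp(-e^{-y})$. So $\beta_M\to\beta$, and the same limit holds for $N+o(M)$ draws.

No other law on $[M]$ covers with probability above $\beta_M$. Indeed, suppose $r\ge1$ draws fall on two given indices with relative probabilities $u$ and $1-u$. Both appear with probability $1-u^r-(1-u)^r$, which is largest at $u=1/2$. So averaging two probabilities never hurts, and repeated averaging converges to the uniform law.

*The family.* Let $\Gamma$ be the additive group of functions $\mathbb Z_L\to\mathbb Z_L$. An observation is either a *key* in $[M]\times\Gamma$ or a *tag* in $\mathbb Z_L^2$. The family is indexed by $(g_1,\dots,g_M)\in\Gamma^M$. Put $g=\sum_ig_i$.

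- An inlier is, with probability $1/2$ each, a key $(i,g_i)$ with $i$ uniform, or a uniform tag.
- An outlier is a tag $(u,g(u))$ with $u$ uniform.

*The procedure.* Reject nothing unless the reference sample has at least $N$ keys and its first $N$ keys cover $[M]$. In that case, let $\hat g$ be the sum over $i\in[M]$ of the function in the first key with index $i$. If the graph of $\hat g$ contains no reference point and at least $k$ test points, reject those test points. Set
$$
\alpha=\frac{\beta_Mm}{enk}.
$$

*Validity.* Consider any inlier law $P$ under Assumption I. Generate the reference sample by first drawing its types and tags, and then filling the key positions from an independent i.i.d. sequence of keys. Define $\hat g$ from the first $N$ terms of this sequence if they cover $[M]$.

Then $\hat g$ is defined with probability at most $\beta_M$. It is independent of the reference types and tags and of the test sample. Given $\hat g$, let $p$ be the $P$-probability of its graph. The conditional FDR is at most $mp(1-p)^n/k$, which is at most $m/(enk)$ by (S4). Hence $\mathrm{FDR}\le\alpha$.

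*Power.* Under any member of the family, the number of reference keys lies in $[N,N+M^{2/3}]$ with probability tending to one. A reference tag lies on the graph of $g$ with probability at most $n/L\to0$. So the power is at least
$$
\beta\,\mathbb P\big(1+\mathrm{Bin}(m-1,\pi_1)\ge k\big)-o(1). \tag{S5}
$$

*Conformal procedures.* Let $E_j$ be the canonical e-values of a conformal procedure at level $C\alpha$. After shuffling the reference sample, we may assume $E_j\le n+1$. Draw $(g_1,\dots,g_M)$ uniformly, and condition on $H_1$, with $j\in H_1$.

Let $G$ be the event that some index in $[M]$ appears in no key of the data and that all tags have distinct first coordinates. The data contain $N+o(M)$ keys with probability tending to one, and $(n+m)^2/L\to0$. Hence $\mathbb P(G^c\mid H_1)\le\beta+o(1)$.

When an index is missing, $g$ is uniform given the keys. On $G$, the second coordinates of all tags are therefore independent and uniform, whatever their labels. So on $G$, the outlier $Y_j$ behaves like an inlier conditioned to be a tag. The law of the data restricted to $G$ is thus at most twice the law with outlier set $H_1\setminus\{j\}$. Under that law, $\mathbb EE_j\le1$. Consequently,
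$$
\mathbb E[E_j\mid H_1]\le(n+1)(\beta+o(1))+2=n(\beta+o(1)).
$$
Apply (S2) at level $C\alpha$, using $\mathbb Em_1^2/\mathbb Em_1=1+(m-1)\pi_1$ and $\alpha\to0$. The average power over the family is at most
$$
C\Big(\frac{\beta^2}e\cdot\frac{1+(m-1)\pi_1}k+o(1)\Big), \tag{S6}
$$
uniformly over conformal procedures and over $C$.

Finally, take $\pi_1=\varepsilon$ and $k=\lceil(1-\varepsilon/2)m\pi_1\rceil$. Choose $m$ large, and then $M$ large. Bounds (S5) and (S6) give (i) and (ii). ∎

### Proof of Theorem 4.2

Write $\omega=n/M-\log M$. Limits are taken as $m\to\infty$ with $\alpha$ fixed.

*Part (i).* Among $X_1,\dots,X_n,Y_j$, call a point isolated if no other point shares its cell. Put
$$
E_j=(n+1)\,\frac{\mathbb 1\{Y_j\text{ is isolated}\}}{\#\{\text{isolated points}\}},
$$
and apply eBH at level $\alpha$. These e-values are conformal.

For small $\alpha$, the expected number of cells with exactly one reference point is
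$$
n\Big(1-\frac1{M-1}\Big)^{n-1}\le ne^{-n/M}=\frac nMe^{-\omega}\le2\alpha .
$$
If there is no such cell, every outlier has $E_j=n+1$. Then eBH rejects all outliers provided $\alpha(n+1)m_1/m\ge1$. This holds with probability tending to one, because $m_1/m\to1/M$ and $\alpha n/M>1$. The power is therefore at least $1-2\alpha-o(1)$.

*Part (ii).* Draw $\theta$ uniformly. For small $\alpha$ we have $M\log M\le n\le3M\log M$. We show that, uniformly over split sizes, models and $j$,
$$
\mathbb E[1/p_j\mid j\in H_1]\le Ms_0+o(1),\qquad s_0=\omega+\log(1+\omega)+5. \tag{S7}
$$

*Step 1: the pool carries almost no information about $\theta$.* Given $j\in H_1$, the number of pool points in cell $\theta$ is $1+\mathrm{Bin}(m-1,1/M)$. Its total variation distance from $\mathrm{Bin}(m+c,1/M)$ tends to zero, uniformly over $c\le n$. Since $1/p_j\le n+1$, we may change to the following model at a cost of $o(1)$.

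The pool consists of $m+c$ i.i.d. uniform points on $[0,M)$, independent of $\theta$ and of the training sample. The point $Y_j$ is chosen uniformly from the pool points in cell $\theta$. The calibration set is a uniform $c$-subset of the pool points outside that cell.

Put $a=2(m+c)/(3M)$. At a further cost of $o(1)$, assume that every cell contains between $a$ and $2a$ pool points.

*Step 2: evidence is diluted over the empty cells.* Let $\Lambda$ be the number of cells missed by the training sample. Given the training sample and the scored pool, $\theta$ is uniform on these cells. They contain at most $2a\Lambda$ pool points, and each of those equals $Y_j$ with probability at most $1/(a\Lambda)$.

Rank these points by decreasing score. For the point of rank $i$, at least $i-2a$ pool points outside its own cell score at least as high.

Suppose $c$ items are drawn without replacement from $b$ items, of which $d$ are marked, and let $W$ count the marked draws. The identity $\binom dw/(w+1)=\binom{d+1}{w+1}/(d+1)$ and Vandermonde's formula give
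$$
\mathbb E\frac{c+1}{W+1}\le\frac{b+1}{d+1}.
$$
Use this for ranks $i>4a$, and use $1/p_j\le c+1$ for the other ranks. The conditional mean of $1/p_j$ is at most
$$
\frac1{a\Lambda}\Big(4a(c+1)+\sum_{4a<i\le2a\Lambda}\frac{m+c}{i-2a+1}\Big)
\le\frac{4(c+1)}\Lambda+\frac{3M\log\Lambda}{2\Lambda}\le\frac{4(c+1)}\Lambda+M.
$$

*Step 3: calibration creates empty cells.* Put $s=(c+1)/M$. For large $M$, the count $\Lambda-1$ has mean
$$
\mu=(M-1)\Big(1-\frac1{M-1}\Big)^{n-c}\ge(M-1)e^{-(n-c)/(M-2)}\ge\tfrac12e^{s-\omega}.
$$
The last step uses $n\le3M\log M$. Indicators of empty cells are negatively correlated, so the variance is at most $\mu$. Chebyshev's inequality gives
$$
\mathbb E[1/\Lambda]\le2/\mu+\mathbb P(\Lambda-1\le\mu/2)\le6/\mu .
$$
Together with $1/p_j\le c+1$, this yields
$$
\mathbb E[1/p_j\mid j\in H_1]\le M\min\{s,\ 1+48se^{\omega-s}\}+o(1).
$$
If $s\le s_0$, use the first term. If $s\ge s_0$, the second term is at most $1+48e^{-5}s_0/(1+\omega)$. This is less than 3, because $s_0\le5(1+\omega)$. Since $s_0\ge5$, this proves (S7).

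*Step 4: averaging over splits.* The weights and splits are independent of the data. By (3) and (S7), the canonical e-values satisfy $\mathbb E[E_j\mid j\in H_1]\le Ms_0+o(1)$. They are also bounded by $n+1$, and $m_1/m\to1/M$ in mean given $j\in H_1$. By (S2), the power averaged over $\theta$ is at most $\alpha'(1+s_0+o(1))$.

For $n=(1+x)n_\alpha$ and small $\alpha$,
$$
\omega\le x/\alpha+4\log(1/\alpha)+1,\qquad \log(1+\omega)\le\log(2/\alpha).
$$
Hence $1+s_0+o(1)\le x/\alpha+6\log(1/\alpha)$ for small $\alpha$ and large $m$. Some $\theta$ has power no larger than the average, which proves (ii). ∎
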